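# Estimating linear relationships with possibly normal true values and ordinary smooth errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Reiersøl proved that a nonzero slope relating two variables with independent errors is identified even when the true values are normal, provided that neither error has a normal component. I determine how accurately it can be estimated when the unknown error distributions are ordinary smooth. There may be $d\ge2$ variables and an unknown number of linear relations. Suppose that the characteristic function of the $j$th error decays like $|t|^{-\gamma_j}$, zeros being allowed, and that $\gamma=\sum_j\gamma_j>3/2$. Under moment and nondegeneracy conditions, the minimax rate for the space of relations is $n^{-2/(2\gamma+1)}$, and normal true values are a least favorable case. I also construct a confidence set that is invariant to interchange and scaling of the coordinates and is valid in finite samples under independence alone. Under the conditions above, with a single relation, it shrinks at the minimax rate times $\log n$ without knowledge of $\gamma$. Laplace errors show that a power of $\log n$ cannot be avoided.

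## 1 Introduction

Two quantities are measured, both imperfectly, and an investigator wants the slope of the line joining their true values. If the true values and the errors are all normal, no amount of data will supply it. The data only confine the slope between the two ordinary least squares (OLS) slopes (Frisch, 1934). Leonard (2011) built a posterior density on the source of these bounds, the nonnegativity of the unknown variances. His density respects interchange and scaling of the coordinates, and it does not concentrate as the sample grows. He also recalls a dilemma raised by Lindley and El-Sayyad (1968). Departures from normality can identify the slope, but can they be used by someone who does not know the distributions?

Reiersøl (1950) found two kinds of departure. Suppose that the errors are independent, the slope is nonzero and the true values are not constant. Then the slope is identified if and only if the true values are nonnormal *or* neither error has a normal component. An error has a normal component if it is distributed as the sum of a nondegenerate normal variable and an independent remainder.

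The first kind supports a large literature, including Geary (1942), Neyman (1951), Spiegelman (1979), Bickel and Ritov (1987) and Erickson and Whited (2002). The second has been much harder to use. When the true values are normal, all mixed cumulants beyond the second order vanish, so the usual higher order estimating equations hold for every slope. Ben-Moshe (2021) extended both parts of Reiersøl's theorem to several regressors, but his estimator excludes normal true values. Hong and Tamer (2003) assume that the measurement errors are known to be Laplace. Nghiem, Byrd and Potgieter (2020) need asymmetric true values, and Gassiat, Le Corff and Lehéricy (2022) need true values with lighter than normal tails.

I know of no earlier rate of convergence for the slope with normal true values and unspecified errors. The nearest results concern the variance of the normal component of a single variable, and there the optimal rates are logarithmic (Matias, 2002; Butucea and Matias, 2005).

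This article shows that the optimal rate for the slope is a power of $n$ when the errors are ordinary smooth, and it finds the power when their total smoothness exceeds $3/2$. Uniform, exponential and Laplace errors are examples. The true values may have any distribution satisfying moment and nondegeneracy bounds. The same result covers Frisch's larger problem of finding how many linear relations hold among $d$ variables and what they are.

An investigator cannot be sure that the errors are free of normal components. I therefore also give an invariant confidence set whose validity does not depend on this. In the bivariate normal model it converges to the OLS interval. With ordinary smooth errors and a single relation it shrinks at the optimal rate, up to a logarithm.

The method extends the nonnegativity conditions on the error variances to all frequencies. Its basic identity is a discrete form of that of Kotlarski (1967), which has been used to estimate distributions when the slope is known (Li and Vuong, 1998; see Evdokimov and White, 2012, on zeros). Detecting a normal component through the size of a characteristic function at high frequency is an idea found in Matias (2002) and Butucea and Matias (2005).

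## 2 Formulation of the problem

The data are independent copies of
$$y=\xi+u\in\mathbb R^d,\qquad d\ge2, \tag{1}$$
where the vector of true values $\xi$ and the errors $u_1,\dots,u_d$ are mutually independent. The characteristic function of $y$ is
$$\varphi(x)=\varphi_\xi(x)\prod_j\varphi_j(x_j).$$
A *relation* is a nonzero vector $b$ for which $b\cdot\xi$ is almost surely constant. For $d=2$, a line of slope $\beta$ corresponds to $b=(\beta,-1)$. Let $\mathcal M_b$ be the set of distributions of $y$ that have some representation (1) with relation $b$. No moments or densities are assumed in $\mathcal M_b$.

Rates require more. Fix exponents $\gamma_j>0$ with
$$\gamma=\gamma_1+\dots+\gamma_d>3/2,$$
a number $M\ge1$, and a function $\mu\ge0$ with $\mu(\eta)\to0$ as $\eta\to0$. Let $\mathcal C$ be the class of distributions with a representation (1) satisfying the following conditions, where $\Sigma=\operatorname{Cov}\xi$.

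- **(A1)** $E|\xi|^3\le M$ and $E|u_j|\le M$.
- **(A2)** The space of relations $N=\ker\Sigma$ contains a unit vector $a$ with $\min_j|a_j|\ge1/M$. The nonzero eigenvalues of $\Sigma$ are at least $1/M$.
- **(A3)** $|\varphi_j(t)|\le M(1+|t|)^{-\gamma_j}$ for all $t$.
- **(A4)** For every interval $I$ of length one and $0<\eta\le1/M$, the set $\{t\in I:|\varphi_j(t)|<\eta(1+|t|)^{-\gamma_j}\}$ has measure at most $\mu(\eta)$.

Condition (A2) says that every variable takes part in a relation and that the true values vary appreciably in the remaining directions. The dimension of $N$ is unknown. Conditions (A3) and (A4) express ordinary smoothness as in Fan (1991), weakened to allow zeros. Appendix 2 shows that each $P\in\mathcal C$ determines its space $N=N(P)$.

The distance $\Delta(N,N')$ between subspaces is the operator norm of the difference of their orthogonal projections. It is the sine of the angle for two lines, and it equals one when the dimensions differ. For distributions, $\|P-P'\|$ is the largest difference in probability over rectangles with sides parallel to the axes. Finally, put
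$$\rho_n=n^{-2/(2\gamma+1)}.$$

## 3 The confidence set and the optimal rate

Take a vector $v$, a coordinate $j$ and a *chain* $0=s_0<s_1<\dots<s_K$. With $e_j$ the $j$th coordinate vector, define
$$t_k=\frac{s_k+s_{k-1}}2,\qquad r_k=\frac{s_k-s_{k-1}}2,\qquad x_k^\pm=t_kv\pm r_kv_je_j. \tag{2}$$

**Lemma 1.** *If $\varphi$ does not vanish at the points (2), then*
$$\Lambda_j:=\sum_{k=1}^K\log\left|\frac{\varphi(x_k^+)}{\varphi(x_k^-)}\right|=\log|\varphi_j(s_Kv_j)|+\sum_{k=1}^K\log\left|\frac{\varphi_\xi(x_k^+)}{\varphi_\xi(x_k^-)}\right|. \tag{3}$$
*If $v$ is a relation, the last sum is zero and $\Lambda_j\le0$.*

*Proof.* The points $x_k^+$ and $x_k^-$ differ only in their $j$th coordinates, which are $s_kv_j$ and $s_{k-1}v_j$. The factors $\varphi_i$ with $i\ne j$ cancel, and the factors $\varphi_j$ telescope. If $v$ is a relation, $|\varphi_\xi(x_k^\pm)|=|\varphi_\xi(\pm r_kv_je_j)|$, and the modulus of a characteristic function is even. ∎

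For normal true values, (3) becomes
$$\Lambda_j=\log|\varphi_j(s_Kv_j)|-\tfrac12s_K^2\,v_j(\Sigma v)_j. \tag{4}$$
If the errors are also normal, $\Lambda_j\le0$ says that $v_j(\Omega v)_j\ge0$, where $\Omega=\operatorname{Cov}y$. For $v=(\beta,-1)$ these are Leonard's conditions $\Omega_{11}-\Omega_{12}/\beta\ge0$ and $\Omega_{22}-\beta\Omega_{12}\ge0$, whatever the length of the chain.

With ordinary smooth errors, a longer chain gives a stronger condition. For steps of order one that avoid the zeros, the first term of (4) is of order $\log K$. If $v$ misses $N$ by a small distance $\delta$, the second term is positive and of order $K^2\delta$ for some $j$. The sampling error of $\Lambda_j$ is of order $K^{\gamma+1/2}/\sqrt n$, so $K$ can reach $n^{1/(2\gamma+1)}$. This suggests the rate $\rho_n$. The construction below lets the data choose the scale and steer the chain around zeros.

Let the sample size be $3n$, with $n\ge4$, and divide the sample into thirds.

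The first third supplies the range $R_j$ of each coordinate. Put $\|v\|_R=\sum_jR_j|v_j|$, and obtain $v^\circ$ from $v$ by rounding each $R_jv_j$ toward zero to a multiple of $n^{-2}$. If some $R_j$ is zero, the confidence set consists of all nonzero vectors.

The second third, with empirical characteristic function $\tilde\varphi$, selects the chains. For $1\le K\le\sqrt n$, a *candidate* is a chain with
$$s_k\in[k,k+\tfrac12]\cap n^{-1}\mathbb Z,\qquad 1\le k\le K.$$
For each triple $(v,j,K)$, select the lexicographically first candidate that maximizes $\min_{k,\pm}|\tilde\varphi(x_k^\pm)|$ when the points are computed from $v^\circ$. Let $X$ be the list of $2K$ points (2) computed from this chain and $v$ itself, and let $\Lambda_j(v,K)$ be the corresponding sum (3).

Given $0<q<1$, put
$$L=\log\frac{240\,d\,(n+1)^{2d+1}}q,\qquad\varepsilon=2\sqrt{\frac Ln},\qquad\tilde V=\sum_{x,x'\in X}\frac{|\tilde\varphi(x-x')|+\varepsilon}{(|\tilde\varphi(x)|-\varepsilon)(|\tilde\varphi(x')|-\varepsilon)}.$$
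The triple is *usable* if $\min_X|\tilde\varphi|\ge3\varepsilon$ and $\tilde V\le n$.

The last third has empirical distribution $\hat P$ and empirical characteristic function $\hat\varphi$. Substituting $\hat\varphi$ for $\varphi$ gives $\hat\Lambda_j(v,K)$, taken as zero if a logarithm is undefined. The confidence set $B_n$ consists of all $b\ne0$ that pass two tests.

- **(B1)** Some $P'\in\mathcal M_b$ satisfies $\|\hat P-P'\|\le3\varepsilon$.
- **(B2)** $\hat\Lambda_j(v,K)\le11L\sqrt{\tilde V/n}$ for every usable triple with $v=2^ib/\|b\|_R$, where $i$ is an integer and $|i|\le n$.

Test (B1) is a minimum distance screen in the manner of Wolfowitz (1957). It removes distant directions, and (B2) supplies the rate.

**Theorem 1.** *The set $B_n$ has the following properties.*

*(a) For every $n\ge4$, $b\ne0$ and $P\in\mathcal M_b$, $\Pr(b\in B_n)\ge1-q$.*

*(b) Permuting the variables permutes the coordinates of $B_n$. Replacing each $y_j$ by $c_jy_j+m_j$, with $c_j\ne0$, replaces each $b_j$ by $b_j/c_j$.*

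*(c) For every class $\mathcal C$ of Section 2 there is a constant $C$ such that, with probability tending to one uniformly over $\mathcal C$, every unit vector $b\in B_n$ with $\min_j|b_j|\ge1/(2M)$ satisfies*
$$\operatorname{dist}(b,N)\le C\rho_n\log n.$$
*When $\dim N=1$, the bound holds for every unit vector in $B_n$.*

The set $B_n$ uses none of $\gamma_j$, $M$ and $\mu$. If the class is known, the logarithm can be removed from a point estimate by searching for vectors $v$ that keep every $\hat\Lambda_j(v,K)+\gamma_j\log K$ small. Appendix 3 gives the construction.

**Theorem 2.** *Let $\mathcal C$ be as in Section 2, so that $\gamma>3/2$.*

*(a) There is an estimator $\hat N$, depending on $\mathcal C$, such that*
$$\lim_{A\to\infty}\ \limsup_{n\to\infty}\ \sup_{P\in\mathcal C}\ \Pr\{\Delta(\hat N,N)>A\rho_n\}=0.$$
*In particular, it finds the number of relations with probability tending to one.*

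*(b) If $M$ exceeds a constant depending on $d$ and the $\gamma_j$, there is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\hat N}\ \sup_{P\in\mathcal C}\ \Pr\{\Delta(\hat N,N)\ge c\rho_n\}\ge\tfrac13,$$
*where the infimum is over all estimators. This remains true if $\xi$ is known to be normal, the errors symmetric and $\dim N=1$.*

A confidence set that is valid throughout the model cannot always match this rate. Let $P_0$ be given by
$$\xi\sim\mathrm N(0,I-aa^{\mathsf T}),\qquad a=d^{-1/2}(1,\dots,1),\qquad\varphi_j(t)=(1+t^2)^{-\gamma_j/2}. \tag{5}$$
The errors are Laplace when $\gamma_j=2$.

**Theorem 3.** *Suppose that $\gamma_1,\gamma_2>1$. Let $B_n'$ be any confidence sets with the coverage property of Theorem 1(a), where $q<1/2$. For every $\eta>0$ there is $c>0$ such that, under $P_0$ and for large $n$, with probability at least $1-2q-\eta$ the set $B_n'$ contains two vectors whose spans are at distance at least*
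$$c\,\rho_n(\log n)^{(2\gamma-3)/(2\gamma+1)}.$$

Appendix 1 proves Theorem 1(a) and (b). Appendices 2 and 3 prove the upper bounds, and Appendix 4 proves the lower bounds.

## 4 Examples

### 4.1 A bivariate line

For $d=2$ and a single relation, (A2) keeps $|\beta|$ away from zero and infinity, so the rates apply to the slope itself.

A gamma error with shape $\gamma_j$ and scale $\sigma$ has $|\varphi_j(t)|=(1+\sigma^2t^2)^{-\gamma_j/2}$. A uniform error has $|\varphi_j(t)|=|\sin\sigma t|/|\sigma t|$, which satisfies (A3) and (A4) with $\gamma_j=1$. Exponents add when independent errors are added.

| Errors | $\gamma$ | $\rho_n$ |
|---|---|---|
| Each uniform or exponential | 2 | $n^{-2/5}$ |
| One uniform, one Laplace | 3 | $n^{-2/7}$ |
| Each Laplace or triangular | 4 | $n^{-2/9}$ |

Each rate is minimax over the class with these exponents. Particular members of a class may be easier.

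### 4.2 The normal model

Fix any $P$, and let $F$ be a closed set of unit vectors with $P\notin\mathcal M_b$ for all $b\in F$. The closure property in Appendix 2 shows that $P$ is at positive distance from $\bigcup_{b\in F}\mathcal M_b$. By (B1) and inequality (7), $B_n$ misses $F$ with probability tending to one.

Suppose now that $P$ is bivariate normal with nonzero correlation. By Cramér's theorem, all terms in any representation (1) are normal. The compatible slopes are therefore those between the population OLS slopes. The set $B_n$ covers each of them with probability at least $1-q$ and eventually lies in any neighborhood of that interval.

Now mix each centered normal error distribution with an arbitrarily small proportion of a centered Laplace distribution. Then (A3) and (A4) hold with $\gamma_j=2$, and the same $B_n$ shrinks to a point at rate $n^{-2/9}\log n$. The constant depends on the proportion, but the coverage guarantee does not.

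### 4.3 Factor analysis

If $\xi$ is generated by $k$ common factors, $N^\perp$ is the space spanned by the loadings. Counting parameters in the covariance matrix leads to the requirement $(d-k)^2\ge d+k$ of Ledermann (1937).

With ordinary smooth errors of total exponent above $3/2$, Theorem 2 recovers $k$ and the loading space for every $k\le d-1$, including for normal factors. Apart from uniform bounds, (A2) asks only that the loading space contain no coordinate axis.

## 5 Discussion

The contrast with the logarithmic rates for a single variable has a simple source. A normal component suppresses all high frequencies of one variable. In model (1), it has no effect on $|\varphi|$ along a relation. Near that line the characteristic function remains measurable out to a power of $n$, and Lemma 1 uses only points near that line.

Confidence sets in nonparametric problems often cannot adapt to unknown smoothness (Low, 1997). Here the unknown term $\log|\varphi_j|$ in (3) has a known sign, so no bound on its size is needed for validity. This resembles the one-sided inference of Donoho (1988). For $d=2$, one error bounds the slope from above and the other bounds it from below.

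The results have limits. Theorems 1 and 3 leave a gap of $(\log n)^{4/(2\gamma+1)}$ for confidence sets. I have not determined the rate for $\gamma\le3/2$ or for errors whose characteristic functions decay faster than every power. The lower bound uses one relation, and faster rates may be possible when several are known to hold. The constants are conservative, and I give no efficient algorithm for (B1). Finally, independence of the errors is used at high frequencies, and the results do not cover errors that are merely uncorrelated.

## Appendices

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the class and on $q$, but not on $P$ or $n$.

### Appendix 1: Sampling error and coverage

Hoeffding's inequality, applied to real and imaginary parts, gives for fixed $x$
$$\Pr\{|\hat\varphi(x)-\varphi(x)|>t\}\le4e^{-nt^2/4}. \tag{6}$$
The Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi, 1996, Theorem 12.5) gives for rectangles
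$$\Pr\{\|\hat P-P\|>t\}\le8(n+1)^{2d}e^{-nt^2/32}. \tag{7}$$
Both apply to any third of the sample. For a list $X$ of points (2), put
$$m=\min_X|\varphi|,\qquad V=\sum_{x,x'\in X}\frac{|\varphi(x-x')|}{|\varphi(x)||\varphi(x')|},\qquad\theta=\sqrt{V/n}.$$

**Lemma 2.** *Let $X$ be fixed, with $2K\le n$, $m>0$ and $V\le n$. For $z\ge1$, outside an event of probability at most $7e^{-z}+8Ke^{-nm^2/16}$,*
$$\min_X|\hat\varphi|\ge m/2\qquad\text{and}\qquad|\hat\Lambda_j-\Lambda_j|\le11z\theta.$$

*Proof.* Put $\eta_x=\hat\varphi(x)/\varphi(x)-1$. By (6), all $|\eta_x|\le1/2$ outside an event of probability $8Ke^{-nm^2/16}$. In that case $\big|\log|1+\eta_x|-\operatorname{Re}\eta_x\big|\le|\eta_x|^2$, so
$$|\hat\Lambda_j-\Lambda_j|\le\Big|\operatorname{Re}\sum_X\pm\eta_x\Big|+\sum_X|\eta_x|^2,$$
with the signs of (2).

The first sum is the centered sample mean of $Z=\sum_X\pm e^{ix\cdot y}/\varphi(x)$. We have $E|Z|^2\le V$. The diagonal terms of $V$ give $\sum_X|\varphi(x)|^{-2}\le V$, so $|Z|\le\sqrt{2KV}\le n\theta$. Bernstein's inequality bounds the first term by $\theta(\sqrt{2z}+2z/3)\le3z\theta$, except with probability $2e^{-z}$.

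By (6), $Y_x=n|\hat\varphi(x)-\varphi(x)|^2$ satisfies $Ee^{Y_x/8}\le5$. The variable $\theta^{-2}\sum_X|\eta_x|^2$ is at most a convex combination of the $Y_x$. By Jensen's and Markov's inequalities it exceeds $8z$ with probability at most $5e^{-z}$. Since $\theta^2\le\theta$, the result follows. ∎

*Proof of Theorem 1(a).* Condition on the first third, and suppose that all $R_j>0$. At most $3n$ vectors $v$ are tested for $b$.

For given $v$ and $j$, consider any point of a candidate list, or any difference of two such points. Its $j$th coordinate is $sv_j$ and its other coordinates are $tv_i$, where $s\in n^{-1}\mathbb Z$, $t\in(2n)^{-1}\mathbb Z$ and $|s|,|t|\le n$. There are at most $15n^4$ such pairs $(s,t)$. By (6), $|\tilde\varphi-\varphi|\le\varepsilon$ at all these points, for all tested $v$ and all $j$, except with probability $180dn^5e^{-L}$.

On this event every usable triple has $m\ge2\varepsilon$ and $V\le\tilde V\le n$, and Lemma 1 gives $\Lambda_j\le0$. Condition also on the second third and apply Lemma 2 with $z=L$. Each of at most $3dn^{3/2}$ triples violates (B2) with probability at most $15\sqrt n\,e^{-L}$.

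By (7), $P'=P$ fails to satisfy (B1) with probability at most $8(n+1)^{2d}e^{-L}$. The total failure probability is at most $233\,d(n+1)^{2d+1}e^{-L}<q$. ∎

*Proof of Theorem 1(b).* Under the stated map, $R_j$ becomes $|c_j|R_j$. The $j$th coordinates of the tested vectors, their roundings and the points (2) are all divided by $c_j$. The moduli of the empirical characteristic functions at corresponding points are unchanged, so the selected chains and (B2) are unchanged. The map preserves rectangles and independence, so it also preserves (B1). Permutations only relabel the tests. ∎

### Appendix 2: Identification

I first record a closure property:

*If $P_l'\in\mathcal M_{b_l}$, $P_l'\to P$ weakly and $b_l\to b\ne0$, then $P\in\mathcal M_b$.*

Indeed, when a sequence of convolutions is tight, its two factors become tight after opposite translations (Parthasarathy, 1967, Theorem III.2.2). Along a subsequence, the translated true values and error vectors therefore converge in distribution. The limiting errors have independent coordinates, and the limiting true values have relation $b$.

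Part (a) of the next lemma is a variant of the theorems of Reiersøl (1950) and Ben-Moshe (2021). It allows several relations and places no restriction on the competing representation.

**Lemma 3.** *(a) If $P$ has a representation satisfying (A1)–(A4) and $P\in\mathcal M_b$, then $b\in N$.*

*(b) Let $\omega(\eta)$ be the supremum of $\operatorname{dist}(b,N(P))$ over $P\in\mathcal C$, unit vectors $b$ and $P'\in\mathcal M_b$ with $\|P-P'\|\le\eta$. Then $\omega(\eta)\to0$ as $\eta\to0$.*

*Proof.* (a) Mark the representation with relation $b$ by primes. Near zero, $g=\log|\varphi_\xi|$ has three continuous derivatives, with $\nabla g(0)=0$ and $\nabla^2g(0)=-\Sigma$.

For small $x$ and $t$, put $H_t(x)=g(x+tb)-g(x)$. Compare the two factorizations of $\varphi$. Since $|\varphi_\xi'|$ is invariant along $b$, $H_t$ is a sum of functions of single coordinates. Thus $\partial_i\partial_jH_t=0$ for $i\ne j$. Also, $H_t$ is invariant along $a$, so $\sum_ia_i\partial_i\partial_jH_t=0$. As $a_j\ne0$, the whole Hessian of $H_t$ vanishes.

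It follows that $\nabla^2g(tb)=-\Sigma$ and that $H_t(x)=g(tb)+x\cdot\nabla g(tb)$. Hence, for small $x$ and $t$,
$$|\varphi_\xi(x+tb)|=|\varphi_\xi(x)|\exp\big(-t\,x\cdot\Sigma b-\tfrac12t^2\,b\cdot\Sigma b\big). \tag{8}$$

Let $\zeta$ be the difference of two independent copies of $\xi$, so that its characteristic function is $|\varphi_\xi|^2$. By (8) at $x=0$, $b\cdot\zeta$ has the moments of a possibly degenerate normal variable and is therefore normal. Then $t\mapsto Ee^{i(x+tb)\cdot\zeta}$ is entire. So (8) holds for small $x$ and all real $t$.

For $b_j\ne0$, put $\kappa_j=(\Sigma b)_j/b_j$. Take $s>0$ with $\varphi_j(sb_j)\ne0$. By (A4), the zero set of each $\varphi_i$ is null. We can therefore choose a chain ending at $s$, with steps small enough for (8), on which $\varphi$ does not vanish for $v=b$. Apply (3) to both representations and use $\sum_kt_kr_k=s^2/4$. The result, extended by continuity and symmetry, is
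$$|\varphi_j'(t)|=|\varphi_j(t)|\,e^{-\kappa_jt^2/2}\qquad\text{for all real }t.$$

By (A4), there are $\eta>0$ and arbitrarily large $t$ for which $|\varphi_i(ta_i)|\ge\eta(1+t)^{-\gamma_i}$ for all $i$. Since $|\varphi_j'|\le1$, each $\kappa_j$ is nonnegative. For the same $t$,
$$\eta^d(1+t)^{-\gamma}\le|\varphi(ta)|\le\prod_{b_j\ne0}|\varphi_j'(ta_j)|\le\exp\Big(-\tfrac12t^2\sum_{b_j\ne0}\kappa_ja_j^2\Big).$$
Thus every $\kappa_j$ is zero, $b\cdot\Sigma b=0$ and $b\in N$.

(b) Otherwise there are $P_l\in\mathcal C$, unit vectors $b_l$ and $P_l'\in\mathcal M_{b_l}$ such that $\|P_l-P_l'\|\to0$ while $\operatorname{dist}(b_l,N(P_l))$ stays away from zero. Pass to a subsequence along which the true values and errors of $P_l$ converge in distribution, and the vectors $a_l$ and $b_l$ converge.

The third moment bound makes the covariance matrices converge. The eigenvalue gap in (A2) then makes their kernels converge. Conditions (A2) and (A3) pass to the limit, as do (A1) and (A4) by Fatou's lemma. So the limit $P$ is in $\mathcal C$, and $b=\lim b_l$ is not in $N(P)$. But $P_l'\to P$ weakly, so $P\in\mathcal M_b$, contradicting (a). ∎

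### Appendix 3: The upper bounds

Fix $\mathcal C$. Small constants $h$, $\delta_0$ and $c_0$ in $(0,1)$ will be chosen in that order. Let $K_n$ be the largest power of two not exceeding $c_0n^{1/(2\gamma+1)}$, so that $K_n^{-2}$ is of order $\rho_n$.

Write $w$ for the projection of $v$ on $N^\perp$. Call $(v,K)$ *regular* if
$$\frac h4\le|v|\le h,\qquad\min_j|v_j|\ge\frac h{16M},\qquad|w|\le\delta_0,\qquad K\le K_n,\qquad K|w|\le h.$$

**Lemma 4.** *With probability tending to one uniformly over $\mathcal C$, the following hold for all regular $(v,K)$.*

*(i) For every $j$, the triple $(v,j,K)$ is usable, $m\ge cK^{-\gamma}$, and $\max(V,\tilde V)\le CK^{2\gamma+1}\le n$.*

*(ii) The population sums satisfy*
$$\max_j\{\Lambda_j+\gamma_j\log K\}\ge cK^2|w|-C,\qquad\max_j|\Lambda_j+\gamma_j\log K|\le CK^2|w|+C.$$

*(iii) For every $j$, $|\hat\Lambda_j-\Lambda_j|\le C(K/K_n)\log n$.*

*Statements (i) and (ii) involve only the first two thirds of the sample.*

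*Proof.* I begin with three events whose probabilities tend to one uniformly. By (A1), all observations have norm at most $n^2$, so $R_j\le2n^2$. By (A3), $|\varphi(t_0e_j)|\le1/2$ for some fixed $t_0$. Hence, for a small $c$, no interval of length $2c$ contains $y_j$ with probability above $0.9$, and $R_j\ge c$ except with probability $0.9^{n-1}$. Finally, (6) on a grid of mesh $n^{-3}$, with the Lipschitz constants $C$ for $\varphi$ and $n^2$ for $\tilde\varphi$, gives
$$\sup_{|x|\le n}|\tilde\varphi(x)-\varphi(x)|\le C\sqrt{(\log n)/n}=o(K_n^{-\gamma}). \tag{9}$$

(i) I construct a good candidate one point at a time. Given $s_{k-1}$, call $s\in[k,k+\frac12]$ bad if
$$|\varphi_j(sv_j)|<\eta(K+2)^{-\gamma_j}\quad\text{or}\quad\Big|\varphi_i\Big(\frac{s+s_{k-1}}2v_i\Big)\Big|<\eta(K+2)^{-\gamma_i}\ \text{ for some }i\ne j.$$
By (A4), the bad set has measure at most $32dM\mu(\eta)/h$. This is less than $1/2$ for a small fixed $\eta$. Take $s$ that is not bad, and round it down to $s_k\in n^{-1}\mathbb Z$. Rounding changes the moduli by at most $M/n=o(K_n^{-\gamma})$.

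For the true values,
$$|\varphi_\xi(x_k^\pm)|=|\varphi_\xi(t_kw\pm r_kv_je_j)|\ge\tfrac12 \tag{10}$$
when $h$ is small, because the argument on the right has norm at most $2h$. This candidate therefore has $\min|\varphi(x_k^\pm)|\ge cK^{-\gamma}$.

Replacing $v$ by $v^\circ$ moves the points of any candidate by $O(K/n^2)$. Together with (9), this shows that the selected chain also has $m\ge cK^{-\gamma}$. As $\varepsilon=o(K_n^{-\gamma})$, we also have $|\tilde\varphi|\ge3\varepsilon$ and $|\tilde\varphi|-\varepsilon\ge m/2$ on $X$.

If $x=x_k^\pm$ and $x'=x_l^\pm$, with any signs, the $i$th coordinate of $x-x'$ has modulus at least $(|k-l|-2)|v_i|$. By (A3), $|\varphi(x-x')|\le C(1+|k-l|)^{-\gamma}$. Since $\gamma>1$, the sum over all pairs is at most $CK$. Replacing $|\varphi|$ by $|\tilde\varphi|+\varepsilon$ adds $O(K^2\sqrt{(\log n)/n})$, which is $o(K)$ because $K\le n^{1/4}$. So $V$ and $\tilde V$ are at most $CK^{2\gamma+1}$, with $C$ independent of $c_0$. Choose $c_0$ to make this at most $n$.

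(ii) By (A3), $|\varphi_j(s_Kv_j)|\le CK^{-\gamma_j}$. Conversely,
$$cK^{-\gamma}\le|\varphi(x_K^+)|\le C|\varphi_j(s_Kv_j)|\,K^{-(\gamma-\gamma_j)}.$$
Thus the first term on the right of (3) is $-\gamma_j\log K+O(1)$.

The function $g=\log|\varphi_\xi|$ is even, and (A1) gives $\|\nabla^2g(x)+\Sigma\|\le C|x|$ near zero. For vectors $p$ and $p'$ of norm at most $h$,
$$g(p+p')-g(p-p')=\frac12\int_{-1}^1\!\int_{-1}^1p\cdot\nabla^2g(\alpha p+\alpha'p')\,p'\,d\alpha\,d\alpha'=-2p\cdot\Sigma p'+O(h|p||p'|).$$
Take $p=t_kw$ and $p'=r_kv_je_j$, and use the equality in (10). The last sum in (3) becomes
$$-\tfrac12s_K^2\big\{v_j(\Sigma w)_j+O(h^2|w|)\big\}, \tag{11}$$
where the implied constant does not depend on $h$. This proves the upper bound in (ii).

For the lower bound, observe that
$$\sum_jv_j(\Sigma w)_j=w\cdot\Sigma w\le C\delta_0|w|,\qquad\sum_j|v_j(\Sigma w)_j|\ge\frac{h|w|}{16M^2}.$$
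If $\delta_0$ is small relative to $h$, some $j$ therefore has $v_j(\Sigma w)_j\le-h|w|/(64dM^2)$. Choose $h$ so that the remainder in (11) is at most half as large. Since $s_K\ge K$, the lower bound follows.

(iii) Condition on the first two thirds. For $|v|\le1$, the rounding $v^\circ$ takes at most $(Cn^4)^d$ values. For each $K$, divide the vectors $v$ with $(v,K)$ regular into at most $n^C$ pieces of diameter at most $n^{-5}$ on which $v^\circ$ is constant. The selected chains are constant on each piece.

Apply Lemma 2 at one point of each piece, with $z$ a large multiple of $\log n$. By (i), $\theta\le CK/K_n$ and $nm^2\ge cn^{1/(2\gamma+1)}$. A union bound proves (iii) at these points.

Within a piece, the values of $\varphi$ and $\hat\varphi$ on $X$ change by $O(n^{-2})$, while their moduli exceed $n^{-1/2}$. So $\Lambda_j$ and $\hat\Lambda_j$ change by $O(1/n)$, and (iii) holds throughout. ∎

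*Proof of Theorem 1(c).* By (7), $\|\hat P-P\|\le3\varepsilon$ with probability tending to one. Work on this event and that of Lemma 4. By (B1), every unit $b\in B_n$ has
$$\delta:=\operatorname{dist}(b,N)\le\omega(6\varepsilon)\to0.$$
If $\dim N=1$, this forces $b$ close to $\pm a$, so $\min_j|b_j|\ge1/(2M)$ holds automatically for large $n$.

Suppose that $\delta>0$ and $\min_j|b_j|\ge1/(2M)$. Since $c\le\|b\|_R\le2dn^2$, some tested multiple $v$ of $b$ has $h/2<|v|\le h$. Then $|w|=\delta|v|$, and $(v,K)$ is regular for $K=\min(K_n,\lfloor1/\delta\rfloor)$. Test (B2) and Lemma 4 give
$$cK^2\delta\le C+\gamma\log K+C(K/K_n)\log n.$$

Here $K\to\infty$ uniformly, so the right side is $o(K)$. If $K=\lfloor1/\delta\rfloor$, the left side is at least $cK/2$, which is impossible for large $n$. Hence $K=K_n$ and $\delta\le CK_n^{-2}\log n$. ∎

*Proof of Theorem 2(a).* Take $q=1/2$. Choose $\bar P\in\mathcal C$ whose distance from the empirical distribution of the first third is within $1/n$ of the infimum. The choice can be made from a fixed countable dense subset, because members of $\mathcal C$ have continuous marginals and weak convergence to them implies convergence in $\|\cdot\|$.

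Put $\bar N=N(\bar P)$ and $\omega_n=\omega(7\varepsilon)$. With probability tending to one, $\|\bar P-P\|\le7\varepsilon$. Applying Lemma 3(b) in both directions then gives $\Delta(\bar N,N)\le\omega_n\to0$.

*Construction.* Let $\bar a$ be the vector of (A2) for $\bar P$, and complete it to an orthonormal basis $\bar a,f_2,\dots,f_r$ of $\bar N$. Put
$$v^1=\frac h2\,\bar a,\qquad v^l=\frac h2\Big(\bar a+\frac{f_l}{2M}\Big),\quad2\le l\le r.$$
These vectors form a basis of $\bar N$ with least singular value at least $c$. Their norms lie in $[h/2,3h/5]$, and their coordinates have modulus at least $h/(4M)$.

In each slice $v^l+\bar N^\perp$, take the points of a cubic lattice of mesh $K_n^{-2}$ that lie within $2\omega_n+dK_n^{-2}$ of $v^l$. Among them let $\hat v^l$ minimize
$$J(v)=\max_j\ \max_{K\in\{1,2,4,\dots,K_n\}}|\hat\Lambda_j(v,K)+\gamma_j\log K|.$$
Let $\hat N$ be the span of $\hat v^1,\dots,\hat v^r$. If some $R_j$ is zero, put $\hat N=\bar N$.

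*Analysis.* Condition on first two thirds for which $\Delta(\bar N,N)\le\omega_n\le1/2$ and Lemma 4(i) and (ii) hold. Fix $l$. The slice meets $N$ in a single point $v^*$, and every $v$ in the slice satisfies
$$\tfrac12|v-v^*|\le|w|\le|v-v^*|.$$
In particular, $|v^*-v^l|\le2\omega_n$. Put $\ell(v)=K_n^2|w|$. At most $C(1+x)^d$ lattice points have $\ell(v)\le x$.

The lattice point nearest $v^*$ belongs to the search set, has $\ell\le d$, and is regular for every $K\le K_n$. Fix $z_0\ge1$ and apply Lemma 2 at $K=2^{-i}K_n$ with $z=z_0+i$. Since $\theta\le C2^{-i}$, Lemma 4(ii) shows that this point has $J\le J_0:=Cz_0$, except with probability $14de^{-z_0}+o(1)$.

Next consider search points with $\ell\ge(\log n)^2$. Take the largest power of two $K\le\min(K_n,h/|w|)$, and use Lemma 4(ii) and (iii). If $K=K_n$, then $J\ge c(\log n)^2-C\log n$. Otherwise $K>h/(2|w|)$, which tends to infinity uniformly over the search set, and
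$$J\ge cK-C-CK(\log n)/K_n.$$
In both cases $J>J_0$ for large $n$.

Finally consider points with $A\le\ell\le(\log n)^2$. Here $(v,K_n)$ is regular, and some $j$ has $\Lambda_j+\gamma_j\log K_n\ge c\ell-C$. If $A$ is large relative to $J_0$, the inequality $J(v)\le J_0$ requires $|\hat\Lambda_j-\Lambda_j|\ge c\ell/2$. By Lemma 2, the probability that this occurs at any of these points is at most
$$C\sum_{k\ge A-1}(k+2)^de^{-ck}+o(1).$$

Choosing first $z_0$ and then $A$ large makes all these failure probabilities as small as desired. Outside the failure events, $\operatorname{dist}(\hat v^l,N)\le AK_n^{-2}$ for every $l$. The $\hat v^l$ still have least singular value at least $c$, and $\dim\hat N=\dim N$. Hence $\Delta(\hat N,N)\le CAK_n^{-2}$. ∎

### Appendix 4: The lower bounds

I perturb the distribution $P_0$ of (5). The perturbation imitates, up to a large frequency $T$, the exchange of variance between true values and errors that makes the normal model unidentified.

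Put $\delta=\lambda/T^2$. There are two regimes.

- **(I)** $\lambda$ is a small positive constant.
- **(II)** $\gamma_1,\gamma_2>1$ and $0<\lambda\le c_1\log T$, with $c_1$ small.

Constants below do not depend on $\lambda$ or $T$. Take $T$ large enough that $\delta$ is small and $\delta T\le1$.

*The true values.* Let $\kappa_1=\delta/(1+\delta)$, $\kappa_2=-\delta/(1-\delta)$, and $\kappa_j=0$ for $j>2$. Then $|\kappa_j|\le2\delta$ and $\kappa_1+\kappa_2=O(\delta^2)$. Put
$$D=\operatorname{diag}(1-\kappa_j),\qquad\Sigma'=D-aa^{\mathsf T}.$$
Since $a\cdot D^{-1}a=1$, the Cauchy–Schwarz inequality shows that $\Sigma'$ is positive semidefinite with kernel spanned by
$$b=D^{-1}a=a+e,\qquad e=\delta(e_1-e_2)/\sqrt d.$$
Its other eigenvalues exceed $1/2$, and $\Delta(\mathbb Ra,\mathbb Rb)\ge\delta/\sqrt d$. The new true values are $\mathrm N(0,\Sigma')$.

*The errors.* The density of $u_j$ under $P_0$ is $f_j(x)\propto|x|^\nu\mathrm K_\nu(|x|)$, where $\nu=(\gamma_j-1)/2$ and $\mathrm K_\nu$ is the modified Bessel function. It satisfies $f_j(x)\ge ce^{-3|x|/2}$ and has exponential moments of every order below one. I need two further properties.

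First, for $T\ge2$,
$$\big(Te^{-T|\cdot|}\big)*f_j\le Cf_j. \tag{12}$$
To see this, write both factors as mixtures over $s>0$ of the normal densities with characteristic functions $e^{-st^2}$. Up to constants, the mixing densities are $T^2e^{-T^2s}$ and $s^{\gamma_j/2-1}e^{-s}$. So it suffices that
$$\int_0^sT^2e^{-(T^2-1)(s-r)}r^{\gamma_j/2-1}\,dr\le Cs^{\gamma_j/2-1}.$$
On $r\ge s/2$, bound the power by $Cs^{\gamma_j/2-1}$ and integrate the exponential. The part with $r<s/2$ is at most $CT^2s\,e^{-(T^2-1)s/2}s^{\gamma_j/2-1}$, which also obeys the bound.

Second, if $\gamma_j>1$, then for some $\alpha\in(0,1)$,
$$|f_j(x-z)-f_j(x)|\le C|z|^\alpha e^{C|z|}f_j(x). \tag{13}$$
Indeed, $|t|^\alpha\varphi_j(t)$ is integrable for $\alpha<\gamma_j-1$, so $\log f_j$ is Hölder continuous on $[-1,1]$. Outside that interval its derivative has modulus $\mathrm K_{\nu-1}(|x|)/\mathrm K_\nu(|x|)$, which is bounded. Increments of $\log f_j$ are thus at most $C(|z|^\alpha+|z|)$, and (13) follows.

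Fix an integer $k>\gamma$, let $S(z)=z^2\exp(-z^{2k})$, and define
$$\varphi_j'(t)=\varphi_j(t)\exp\{-\tfrac12\kappa_jT^2S(t/T)\}. \tag{14}$$
The function $F(z)=\exp\{-\frac12\kappa_jT^2S(z)\}-1$ is entire. In the strip $|\operatorname{Im}z|\le1$ it is bounded by $\lambda e^{C\lambda}|S(z)|$, and $S$ decays rapidly there. Shifting the contour in the inversion integral shows that $F$ is the Fourier transform of a real even function $\psi$ with
$$|\psi(x)|\le C\lambda e^{C\lambda}e^{-|x|},\qquad\int\psi=F(0)=0.$$

With $\psi_T(x)=T\psi(Tx)$, (14) is the transform of $f_j'=f_j+\psi_T*f_j$. In regime (I), (12) gives $|\psi_T*f_j|\le C\lambda e^{C\lambda}f_j$. In regime (II), (13) and $\int\psi=0$ give $|\psi_T*f_j|\le C\lambda e^{C\lambda}T^{-\alpha}f_j$ for $j=1,2$. In either regime,
$$\tfrac12f_j\le f_j'\le\tfrac32f_j,$$
so $f_j'$ is a symmetric probability density. These errors and the new true values define $P'\in\mathcal M_b$.

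*The distance between the distributions.* Let $p$ and $p'$ be the densities of $P_0$ and $P'$, with characteristic functions $\varphi$ and $\varphi'$. We have
$$p(y)=E\prod_jf_j(y_j-\xi_j)\ge c\exp\Big(-\tfrac32\sum_j|y_j|\Big).$$
Plancherel's theorem, applied to $(p'-p)e^{\sigma\cdot y}$, therefore gives
$$\chi^2:=\int\frac{(p'-p)^2}p\le C\sum_{\sigma\in\{\pm3/4\}^d}\int|\varphi'(x-i\sigma)-\varphi(x-i\sigma)|^2\,dx. \tag{15}$$

Write $z=x-i\sigma$ and $x=ta+w$ with $w\perp a$, and put $\tau=1+|t|$. By construction, $\varphi'(z)=\varphi(z)e^{G(z)}$, where
$$2G(z)=\kappa_1\{Q(z_1)-Q(z_2)\}+(\kappa_1+\kappa_2)Q(z_2),\qquad Q(\zeta)=\zeta^2\big\{1-e^{-(\zeta/T)^{2k}}\big\}.$$
In the strip $|\operatorname{Im}\zeta|\le1$,
$$|Q(\zeta)|\le C|\zeta|^2\min(1,|\zeta|/T)^{2k},\qquad\Big|\frac{dQ}{d\zeta}\Big|\le C|\zeta|\min(1,|\zeta|/T)^{2k}.$$
Also $|z_1-z_2|\le C(1+|w|)$ and $|z_j|\le C\tau(1+|w|)$. Consequently, for $|t|\le1/\delta$,
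$$|G(z)|\le C\delta\tau\min(1,\tau/T)^{2k}(1+|w|)^{2k+2}. \tag{16}$$

The factors of $\varphi(z)$ and $\varphi'(z)$ obey the following bounds. Put $w'=w-te$, so that $x=tb+w'$.

- The two normal factors are at most $Ce^{-c|w|^2}$ and $Ce^{-c|w'|^2}$, respectively.
- The product $\prod_j|\varphi_j(z_j)|$ is at most $C\prod_j(1+|x_j|)^{-\gamma_j}$. It is therefore bounded both by $C\tau^{-\gamma}(1+|w|)^\gamma$ and by $C\tau^{-\gamma}(1+|w'|)^\gamma$.
- The sum of the exponents in (14) has modulus at most $C\lambda$. Since $S$ and its derivative are bounded in the strip, it is also at most $C\delta T(1+|w|)+C\delta^2T^2\le C(1+|w|)$.

For $|t|\le1/\delta$ we have $|w-w'|\le1$, so both $|\varphi(z)|$ and $|\varphi'(z)|$ are at most $C\tau^{-\gamma}e^{-c|w|^2}$. Use (16) and the inequality $|\varphi'-\varphi|\le|G|\max(|\varphi|,|\varphi'|)$. This region contributes to (15) at most
$$C\delta^2\int_1^\infty\tau^{2-2\gamma}\min(1,\tau/T)^{4k}\,d\tau\le C\delta^2T^{3-2\gamma},$$
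because $3<2\gamma<4k+3$.

For $|t|>1/\delta$, integrate $|\varphi|^2$ and $|\varphi'|^2$ separately, using $w$ for the first and $w'$ for the second. The contribution is at most $Ce^{C\lambda}\delta^{2\gamma-1}$. Altogether,
$$\chi^2\le C\lambda^2T^{-2\gamma-1}\big\{1+e^{C\lambda}\lambda^{2\gamma-3}T^{3-2\gamma}\big\}\le C\lambda^2T^{-2\gamma-1} \tag{17}$$
for large $T$ in either regime. The total variation distance between the distributions of the two samples is at most $\frac12(e^{3n\chi^2}-1)^{1/2}$.

*Proof of Theorem 2(b).* Take $T=n^{1/(2\gamma+1)}$ in regime (I). By (17), a small $\lambda$ makes the total variation distance at most $1/3$.

The ratios $\varphi_j'(t)/\varphi_j(t)$ lie between two positive constants. For large $M$, both distributions therefore satisfy (A3), and the sets in (A4) are empty. Conditions (A1) and (A2) follow from the bounds on $f_j'$ and $\Sigma'$ and the formula for $b$. So $P_0,P'\in\mathcal C$.

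Their relation spaces are at least $\lambda\rho_n/\sqrt d$ apart. No estimate is strictly within half this distance of both. Under one of the two distributions, the error is therefore at least $\lambda\rho_n/(2\sqrt d)$ with probability at least $(1-\frac13)/2=\frac13$. ∎

*Proof of Theorem 3.* Take $T=\{n(\log n)^2\}^{1/(2\gamma+1)}$ and $\lambda=c_2\log n$. For small $c_2$ this is regime (II), and (17) gives $n\chi^2\le Cc_2^2$. Choose $c_2$ so that the total variation distance is at most $\eta$.

Under $P_0$, the set $B_n'$ contains $a$ with probability at least $1-q$. Coverage under $P'$ implies that, under $P_0$, it contains $b$ with probability at least $1-q-\eta$. It thus contains both with probability at least $1-2q-\eta$. Their spans are at distance at least
$$\delta/\sqrt d=c_2\,d^{-1/2}\rho_n(\log n)^{(2\gamma-3)/(2\gamma+1)}.\qquad∎$$

## References

Ben-Moshe, D. (2021). Identification of linear regressions with errors in all variables. *Econometric Theory* 37, 633–663. arXiv:1404.1473.

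Bickel, P. J. and Ritov, Y. (1987). Efficient estimation in the errors in variables model. *Annals of Statistics* 15, 513–540.

Butucea, C. and Matias, C. (2005). Minimax estimation of the noise level and of the deconvolution density in a semiparametric convolution model. *Bernoulli* 11, 309–340.

Devroye, L., Györfi, L. and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics* 16, 1390–1420.

Erickson, T. and Whited, T. M. (2002). Two-step GMM estimation of the errors-in-variables model using high-order moments. *Econometric Theory* 18, 776–799.

Evdokimov, K. and White, H. (2012). Some extensions of a lemma of Kotlarski. *Econometric Theory* 28, 925–932.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* 19, 1257–1272.

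Frisch, R. (1934). *Statistical Confluence Analysis by Means of Complete Regression Systems*. University Institute of Economics, Oslo.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Annals of Statistics* 50, 303–323. arXiv:2006.14226.

Geary, R. C. (1942). Inherent relations between random variables. *Proceedings of the Royal Irish Academy A* 47, 63–76.

Hong, H. and Tamer, E. (2003). A simple estimator for nonlinear error in variable models. *Journal of Econometrics* 117, 1–19.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics* 20, 69–76.

Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. *Psychometrika* 2, 85–93.

Leonard, D. (2011). Estimating a bivariate linear relationship. *Bayesian Analysis* 6, 727–754. arXiv:1202.0957.

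Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *Journal of Multivariate Analysis* 65, 139–165.

Lindley, D. V. and El-Sayyad, G. M. (1968). The Bayesian estimation of a linear functional relationship. *Journal of the Royal Statistical Society B* 30, 190–202.

Low, M. G. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25, 2547–2554.

Matias, C. (2002). Semiparametric deconvolution with unknown noise variance. *ESAIM: Probability and Statistics* 6, 271–292.

Neyman, J. (1951). Existence of consistent estimates of the directional parameter in a linear structural relation between two variables. *Annals of Mathematical Statistics* 22, 497–512.

Nghiem, L. H., Byrd, M. C. and Potgieter, C. J. (2020). Estimation in linear errors-in-variables models with unknown error distribution. *Biometrika* 107, 841–856. arXiv:1812.00492.

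Parthasarathy, K. R. (1967). *Probability Measures on Metric Spaces*. Academic Press.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.

Spiegelman, C. (1979). On estimating the slope of a straight line when both variables are subject to error. *Annals of Statistics* 7, 201–206.

Wolfowitz, J. (1957). The minimum distance method. *Annals of Mathematical Statistics* 28, 75–88.
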